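\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tx}{\tilde x}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\operatorname{D}}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand*{\QEDA}{\hfill\hbox{\vrule width1.0ex height1.0ex}}

\begin{document}
\title{Accelerated Accuracy Certificates for Primal-Dual Averaging\\ via a Single Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burns and Liang recently proved that three-average acceleration and its dual, the gradient extrapolation method, produce computable optimality certificates for smooth composite convex problems in $\tO(\varepsilon^{-1/2})$ iterations. They treat the two methods by separate arguments. In this work, we obtain both bounds from one short argument. A cutting plane depends on two points: where it is taken and where it is evaluated. Averaging over the first gives the usual lower model, and averaging over the second gives a \textit{transposed} model. The newest terms of the two averages cancel, so the gap between their extreme values contracts at the accelerated rate. The proof retains arbitrary norms, general Bregman kernels, and the original constants. It also removes the assumption of a bounded dual domain and yields the equivalence of the two methods.
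\end{abstract}

\section{Introduction}
A convergence rate for the objective error does not tell a solver when it has reached a given accuracy, because the optimal value is unknown. An \textit{accuracy certificate}~\cite{NOR10} replaces that value by a bound computed from the iterates. In this work, we give a short proof that averaging produces such certificates at accelerated rates. The setting is the composite problem
\begin{equation}\label{eq:prob}
\phi_*=\min_{x\in\R^n}\{\phi(x):=f(x)+h(x)\},
\end{equation}
in which $f:\R^n\to\R$ is convex and $L$-smooth for a norm $\|\cdot\|$, and $h$ is a closed proper convex function whose domain $X$ is bounded.

Let $w$ be closed and $1$-strongly convex on $X$, with $0\le w\le M$ there for some $M>0$. For $\alpha>0$, put $h^\alpha=h+\alpha w$. The regularized objective and its Fenchel dual, both to be minimized, are
\begin{equation}\label{eq:reg}
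\phi^\alpha(x):=f(x)+h^\alpha(x),\qquad \psi^\alpha(z):=(h^\alpha)^*(-z)+f^*(z).
\end{equation}
The main theorem of Burns and Liang~\cite[Theorem 5.1]{BL26} states that their three-average acceleration (TAA), run on $\phi^\alpha$ with $\alpha=\varepsilon/(2M)$, finds an $\varepsilon$-certificate for~\eqref{eq:prob} in $\tO(1+\sqrt{ML/\varepsilon})$ iterations. Its dual form~\cite[Theorem 5.2]{BL26} gives the same complexity for a variant of the gradient extrapolation method (GEM) of Lan and Zhou~\cite{LZ18}, run on $\psi^\alpha$.

Several frameworks prove bounds of this kind. Estimate sequences~\cite{Nes04}, approximate duality gaps~\cite{DO19}, and perturbed Fenchel duality~\cite{GP23} compare an objective value with a lower bound, as does the TAA proof in~\cite{BL26}. Coupled primal and dual estimate sequences appear in~\cite{SWD21}. Recent work extracts computable gaps from performance estimation proofs for unconstrained problems~\cite{GW26}, and treats Euclidean acceleration and gradient extrapolation together through a Lyapunov function involving the optimal solution~\cite{SCR26}.

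Closest to our argument is the Fenchel game of Wang, Abernethy, and Levy~\cite{WA18,WAL24}. They bound the regrets of two players by online learning lemmas and add the bounds, whereupon the quadratic terms cancel. Our potential for TAA is such a sum of regrets, so the mechanism of acceleration is theirs. We contract the sum directly and bound neither regret. Tracking the maximum of one payoff average minus the minimum of the other goes back to Robinson's analysis of fictitious play~\cite{Rob51}, and the role of skew-symmetry there is explained in~\cite{ALW21}. For the GEM, we also borrow McMahan's description of mirror descent as a leader method with linearized past regularizers~\cite{McM11}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{Ref}&\textbf{Argument}&\textbf{Dual Domain}\\
\midrule
TAA&\cite{BL26}&Estimate-sequence induction (Proposition D.1)&Arbitrary\\
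&\textbf{This Work}&The cancellation~\eqref{eq:taa_cancel}&Arbitrary\\
\midrule
GEM&\cite{BL26}&Six lemmas (A.4, D.2--D.6), then telescoping&Bounded\\
&\textbf{This Work}&The same cancellation,~\eqref{eq:gem_cancel}&Arbitrary\\
\bottomrule
\end{tabular}
\caption{Proofs of the $\tO(1+\sqrt{ML/\varepsilon})$ certificate complexity.}
\label{tab:intro}
\end{table}

\medskip
\noindent\textbf{Our contributions} We prove both forms of the theorem by evaluating the difference of two averaged models at the newest pair of iterates (see Table~\ref{tab:intro}). For TAA, the contraction takes one display and needs no conjugate function or regret bound. The original TAA proof is already short and draws on the same properties of $f$ and $h^\alpha$, so the saving there is modest: an exact identity replaces most of its chain of estimates. The larger saving is that this identity also proves the dual form. No three-point inequality, cocoercivity estimate, or summation by parts is needed, and the boundedness hypothesis on $\dom f^*$ disappears. We use no result of~\cite{BL26}.

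\medskip
\noindent\textbf{Outline} Section~\ref{sec:prelims} fixes notation and recalls the certificates. Section~\ref{sec:three} states the algorithms and results with proof sketches, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:tech} checks that our formulations match those of~\cite{BL26}. Appendix~\ref{app:proofs} contains the full proofs.

\section{Preliminaries}\label{sec:prelims}
We write $\|\cdot\|_*$ for the dual norm, $F^*$ for the convex conjugate of $F$, and $Z=\dom f^*$. Given a convex function $F$ and a chosen subgradient $p\in\partial F(u)$, set
\[
\ell_F(x;u)=F(u)+\inner{p}{x-u},\qquad \D_F(x\|u)=F(x)-\ell_F(x;u)\ge0.
\]
Smoothness of $f$ means that it is differentiable and $\D_f(x\|u)\le\frac L2\|x-u\|^2$. A $\mu$-strongly convex function $F$ with minimizer $\bar x$ has \textit{quadratic growth}:\footnote{In $F(\bar x)\le F(\bar x+t(x-\bar x))\le(1-t)F(\bar x)+tF(x)-\frac\mu2t(1-t)\|x-\bar x\|^2$, subtract $F(\bar x)$, divide by $t$, and let $t\downarrow0$.}
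\begin{equation}\label{eq:growth}
F(x)\ge F(\bar x)+\frac\mu2\|x-\bar x\|^2 .
\end{equation}

All averages use the same two weights,
\begin{equation}\label{eq:lambda}
\lambda=\frac{2\alpha}{\alpha+\sqrt{\alpha^2+4L\alpha}}\in(0,1),\qquad\theta=1-\lambda,\qquad\text{which satisfy}\quad L\lambda^2=\theta\alpha .
\end{equation}
We have $\theta\le e^{-\lambda}$ and $(1/\lambda-1)^2\le\theta/\lambda^2=L/\alpha$. Hence, for $\alpha=\varepsilon/(2M)$ and any $\Delta\ge0$,
\begin{equation}\label{eq:count}
\theta^k\Delta\le\frac\varepsilon2\qquad\text{whenever}\qquad k\ge N(\Delta):=\Bigl(1+\sqrt{2ML/\varepsilon}\Bigr)\log\Bigl(1+\frac{2\Delta}{\varepsilon}\Bigr).
\end{equation}

The \textit{cut} of $\phi^\alpha$ taken at $u$ and evaluated at $x$, and the analogous cut of $\psi^\alpha$, are
\[
\gamma(x,u)=\ell_f(x;u)+h^\alpha(x),\qquad
\gamma^*(g,z)=(h^\alpha)^*(-z)-\inner{\nabla(h^\alpha)^*(-z)}{g-z}+f^*(g).
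\]
On cuts, models, and constants, a star only marks the dual side. The next two definitions are those of~\cite{BL26}, specialized to constant weights.

\begin{definition}[Aggregated Cutting Plane (ACP) Model]
The ACP models of $\phi^\alpha$ at points $u_0,u_1,\ldots\in X$ are $\Gamma_0=\gamma(\cdot,u_0)$ and $\Gamma_{k+1}=\theta\Gamma_k+\lambda\gamma(\cdot,u_{k+1})$. The ACP models $\Gamma_k^*$ of $\psi^\alpha$ at points of $Z$ are built from $\gamma^*$ in the same way.
\end{definition}

\begin{definition}[Certificate]
Let $\alpha\le\varepsilon/(2M)$. A pair $(y,\Gamma_k)$ is an $\varepsilon$-certificate for~\eqref{eq:prob} if $\phi^\alpha(y)-\min\Gamma_k\le\varepsilon/2$. A pair $(z,\Gamma_k^*)$ is one if $\psi^\alpha(z)-\min\Gamma^*_k\le\varepsilon/2$.
\end{definition}

For example, $\Gamma_k\le\phi^\alpha\le\phi+\alpha M$, so a certificate $(y,\Gamma_k)$ shows that $\phi(y)\le\phi^\alpha(y)\le\phi_*+\varepsilon$.

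Conjugates enter only on the dual side. For closed proper convex $F$, the conditions $g\in\partial F(x)$, $x\in\partial F^*(g)$, and $F(x)+F^*(g)=\inner xg$ are equivalent~\cite[Theorem 4.20]{Bec17}. Define the payoff
\[
\cL(x,g)=h^\alpha(x)+\inner xg-f^*(g)\qquad\text{on }X\times Z.
\]
By this equivalence, $\cL(x,\cdot)$ has maximum $\phi^\alpha(x)$, attained at $\nabla f(x)$. Likewise, $v=\nabla(h^\alpha)^*(-z)$ minimizes $\cL(\cdot,z)$, and
\begin{equation}\label{eq:dualcut}
\cL(v,z)=-\psi^\alpha(z),\qquad\gamma^*(\cdot,z)=-\cL(v,\cdot).
\end{equation}

\section{Three-Average Methods}\label{sec:three}
We start with the primal method of~\cite{BL26}, shown in Algorithm~\ref{alg:taa}. The points $x_k$, $y_k$, and $\tx_k$ all lie in the convex set $X$.

\begin{algorithm}[H]\caption{TAA}\label{alg:taa}
\begin{algorithmic}
\REQUIRE $y_0\in X$ and $\alpha>0$; set $\tx_0=y_0$, $s_0=\nabla f(y_0)$, $x_0=\argmin_x\{\inner{s_0}{x}+h^\alpha(x)\}$
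\FOR{$k\ge0$}
\STATE \textbf{1.} Compute $\tx_{k+1}=\theta y_k+\lambda x_k$ and $s_{k+1}=\theta s_k+\lambda\nabla f(\tx_{k+1})$.
\STATE \textbf{2.} Compute $x_{k+1}=\argmin_x\{\inner{s_{k+1}}{x}+h^\alpha(x)\}$ and $y_{k+1}=\theta y_k+\lambda x_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 5.1]{BL26}}]\label{thm:taa}
Let $\Gamma_k$ be the ACP model of $\phi^\alpha$ at the points $\tx_0,\dots,\tx_k$ of Algorithm~\ref{alg:taa}, and let $\Delta=\phi^\alpha(y_0)-\min\Gamma_0$. Then, for all $k\ge0$,
\[
\phi^\alpha(y_k)-\min\Gamma_k\le\theta^k\Delta .
\]
If $\alpha=\varepsilon/(2M)$, then $(y_k,\Gamma_k)$ is an $\varepsilon$-certificate for all $k\ge N(\Delta)=\tO(1+\sqrt{ML/\varepsilon})$.
\end{theorem}

\noindent\textbf{Proof Sketch.} The model $\Gamma_k$ averages $\gamma$ over its second argument. Let the transposed model $\Phi_k$ average $\gamma$ over its first argument, along $y_0,x_1,\dots,x_k$. The same number $\lambda\gamma(x_{k+1},\tx_{k+1})$ enters both $\Phi_{k+1}(\tx_{k+1})$ and $\Gamma_{k+1}(x_{k+1})$, so
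\[
\Phi_{k+1}(\tx_{k+1})-\Gamma_{k+1}(x_{k+1})=\theta\,[\Phi_k(\tx_{k+1})-\Gamma_k(x_{k+1})].
\]
Smoothness on the left and quadratic growth on the right show that $\max\Phi_k-\min\Gamma_k$ contracts by the factor $\theta$. This quantity bounds the certificate gap.

\medskip
The dual method uses a kernel $\nu^*$ that is finite on $Z$ and $1$-strongly convex for $\|\cdot\|_*$, and for which $Lf^*-\nu^*$ is convex. Thus $f^*$ splits on $Z$ as
\[
f^*=\omega+r,\qquad\text{where $\omega=\nu^*/L$ is $(1/L)$-strongly convex and $r$ is convex.}
\]
We set $\omega=r=+\infty$ outside $Z$. Algorithm~\ref{alg:gem} is the GEM of~\cite{BL26} with its scalar recursions solved (see Appendix~\ref{app:tech}).

\begin{algorithm}[H]\caption{GEM}\label{alg:gem}
\begin{algorithmic}
\REQUIRE $g_0\in Z$ and $\alpha>0$; set $z_0=g_0$, $v_{-1}=v_0=\nabla(h^\alpha)^*(-z_0)$
\FOR{$k\ge0$}
\STATE \textbf{1.} Compute $\hat v_k=v_k+\theta(v_k-v_{k-1})$ and
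\[
g_{k+1}=\argmin_{g\in Z}\{\lambda[f^*(g)-\inner{\hat v_k}{g}]+\theta\D_\omega(g\|g_k)\}.
\]
\STATE \textbf{2.} Compute $z_{k+1}=\theta z_k+\lambda g_{k+1}$ and $v_{k+1}=\nabla(h^\alpha)^*(-z_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The divergence $\D_\omega(\cdot\|g_k)$ is formed with a subgradient $p_k\in\partial\omega(g_k)$. As in the analysis of~\cite{BL26}, $p_0$ is arbitrary and each later one comes from the optimality condition of Step~\textbf{1}:
\begin{equation}\label{eq:opt}
p_{k+1}+\lambda q_{k+1}=\theta p_k+\lambda\hat v_k,\qquad p_{k+1}\in\partial\omega(g_{k+1}),\quad q_{k+1}\in\partial r(g_{k+1}).
\end{equation}
For a differentiable kernel, the usual choice $p_k=\nabla\nu^*(g_k)/L$ satisfies this rule.

\begin{theorem}\label{thm:gem}
Let $\Gamma_k^*$ be the ACP model of $\psi^\alpha$ at the points $z_0,\dots,z_k$ of Algorithm~\ref{alg:gem}. Then $\Delta^*=\phi^\alpha(v_0)+\psi^\alpha(z_0)+\sup_{x\in X}\D_\omega(\nabla f(x)\|g_0)$ is finite and, for all $k\ge0$,
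\[
\psi^\alpha(z_k)-\min\Gamma_k^*\le\theta^k\Delta^* .
\]
If $\alpha=\varepsilon/(2M)$, then $(z_k,\Gamma^*_k)$ is an $\varepsilon$-certificate for all $k\ge N(\Delta^*)=\tO(1+\sqrt{ML/\varepsilon})$.
\end{theorem}

\noindent\textbf{Proof Sketch.} We average $\cL$ over each of its arguments. In the transposed model, we keep $\omega$ and linearize $r$. The extrapolation then makes $g_{k+1}$ a maximizer of this model up to an error of $\frac{L\lambda^2}2\|v_{k+1}-v_k\|^2$, and the cancellation used for TAA applies again.

\medskip
Theorem~\ref{thm:gem} contains~\cite[Theorem 5.2]{BL26}, where the supremum runs over all of $Z$ and is assumed finite. That assumption forces $Z$ to be bounded, which excludes even $f=\frac12\|\cdot\|_2^2$. When $r$ vanishes, \eqref{eq:opt} also gives the correspondence between the two methods.

\begin{proposition}[{\cite[Proposition 5.3]{BL26}}]\label{prop:equiv}
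Let $\nu^*=Lf^*$, $g_0=\nabla f(y_0)$, and $p_0=y_0$, and take $q_{k+1}=0$ in~\eqref{eq:opt}. Then $(p_k,g_k,z_k,v_k)=(\tx_k,\nabla f(\tx_k),s_k,x_k)$ for all $k\ge0$.
\end{proposition}

The cancellation can be read in the zero-sum game with payoff $\gamma$. The models $\Gamma_k$ and $\Phi_k$ record how a fixed move would have fared against the opponent's history. The latest payoff is one player's loss and the other's gain, so it drops out of their difference. The maximizer moves first and treats $x_k$ as a forecast of $x_{k+1}$, at a cost of at most $\frac{L\lambda^2}2\|x_{k+1}-x_k\|^2$. The minimizer moves second and gains at least $\frac{\theta\alpha}2\|x_{k+1}-x_k\|^2$. The weight~\eqref{eq:lambda} makes these amounts equal.

\section{Conclusion}\label{sec:conclusion}
Pairing the ACP model with its transpose reduces the accelerated certificate bounds of Burns and Liang to one cancellation. The argument covers TAA and the GEM with any admissible kernel, and it does not need a bounded dual domain.

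One direction for further work concerns unknown $L$. For TAA, smoothness is used only through the inequality $\D_f(y_{k+1}\|\tx_{k+1})\le\frac{\theta\alpha}2\|x_{k+1}-x_k\|^2$. Both sides are available at run time, which suggests using it as a line search test for $\lambda$.

\appendix
\section{Technical Results}\label{app:tech}
\noindent\textbf{The GEM parameters.} In~\cite{BL26}, the GEM starts from $\tau_0=\alpha/L$, $A_0=1$, $a_{-1}=0$, and sets
\[
a_k=\frac{\tau_k+\sqrt{\tau_k^2+4\tau_kA_k}}2,\qquad A_{k+1}=A_k+a_k,\qquad\tau_{k+1}=\tau_k+\frac{\alpha a_k}L .
\]
It extrapolates with weight $a_{k-1}/a_k$, minimizes $a_k[f^*-\inner{\hat v_k}\cdot]+\frac{\tau_k}\alpha\D_{\nu^*}(\cdot\|g_k)$, and updates $z_k$ and $\Gamma_k^*$ with weight $t_k=a_k/A_{k+1}$. The recursions give $\tau_k=\alpha A_k/L$ and $a_k^2=\tau_kA_{k+1}$. Hence $Lt_k^2=\alpha(1-t_k)$, so $t_k=\lambda$. It follows that $a_{k-1}/a_k=A_k/A_{k+1}=\theta$ for $k\ge1$. For $k=0$ this weight is irrelevant, because $v_0=v_{-1}$. Dividing the minimized function by $A_{k+1}$ gives Algorithm~\ref{alg:gem}.

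\medskip
\noindent\textbf{The subgradient rule.} Step~\textbf{1} of Algorithm~\ref{alg:gem} minimizes $\omega+\lambda r-\inner{\theta p_k+\lambda\hat v_k}\cdot$. Subdifferentials of proper convex functions add when the relative interiors of their domains meet~\cite[Theorem 23.8]{Roc70}. Both $\omega$ and $r$ have domain $Z$, so a pair satisfying~\eqref{eq:opt} exists. This is the selection made in the proof of~\cite[Lemma A.4]{BL26}, and the telescoping there relies on it.\footnote{Some rule is necessary. Take $n=L=1$, $\nu^*(g)=f^*(g)=|g|+g^2/2$ on $Z=[-1,1]$, $h$ the indicator of $[2,3]$, $w(x)=(x-2)^2/2$, and $g_0=0$. If $\lambda\le1/2$ and one always picks $p_k=0$, then $g_k=0$ for all $k$ and the gap stays at $1/2$.}

\medskip
\noindent\textbf{The constants in the logarithm.} Since $X$ is bounded and $h$ has an affine minorant,
\[
\Delta=\inner{\nabla f(y_0)}{y_0-x_0}+h^\alpha(y_0)-h^\alpha(x_0)\le C+\alpha M
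\]
for a constant $C$ independent of $\alpha$. By~\eqref{eq:dualcut}, $\phi^\alpha(v_0)+\psi^\alpha(z_0)=f(v_0)+f^*(g_0)-\inner{v_0}{g_0}$, which is bounded over $v_0\in X$. Finally, for $g=\nabla f(x)$,
\[
\D_\omega(g\|g_0)=f^*(g)-r(g)-\ell_\omega(g;g_0)\le\inner xg-f(x)-\ell_r(g;g_1)-\ell_\omega(g;g_0).
\]
The right side is continuous in $x\in\R^n$, hence bounded on $X$. The supremum in $\Delta^*$, which does not depend on $\alpha$, is therefore finite. Thus $N(\Delta)$ and $N(\Delta^*)$ are $\tO(1+\sqrt{ML/\varepsilon})$.

\section{Three-Average Analysis}\label{app:proofs}
\subsection{Analysis of TAA}
\noindent\textbf{Proof of Theorem~\ref{thm:taa}}: Consider the ACP model and its transpose, as functions on $X$:
\begin{align*}
\Gamma_0&=\gamma(\cdot,y_0),&\Gamma_{k+1}&=\theta\Gamma_k+\lambda\gamma(\cdot,\tx_{k+1}),\\
\Phi_0&=\gamma(y_0,\cdot),&\Phi_{k+1}&=\theta\Phi_k+\lambda\gamma(x_{k+1},\cdot).
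\end{align*}
Up to additive constants, $\Gamma_k$ is $\inner{s_k}\cdot+h^\alpha$ and $\Phi_k$ is $\ell_f(y_k;\cdot)=f(y_k)-\D_f(y_k\|\cdot)$, because $\ell_f(x;u)$ is affine in $x$. So $x_k$ minimizes $\Gamma_k$ and $y_k$ maximizes $\Phi_k$. Let $G_k=\max\Phi_k-\min\Gamma_k$. Cancelling $\lambda\gamma(x_{k+1},\tx_{k+1})$ and then applying~\eqref{eq:growth} to $\Gamma_k$, we get
\begin{equation}\label{eq:taa_cancel}
\begin{aligned}
G_{k+1}-\D_f(y_{k+1}\|\tx_{k+1})&=\Phi_{k+1}(\tx_{k+1})-\Gamma_{k+1}(x_{k+1})\\
&=\theta\,[\Phi_k(\tx_{k+1})-\Gamma_k(x_{k+1})]\le\theta G_k-\frac{\theta\alpha}2\|x_{k+1}-x_k\|^2 .
\end{aligned}
\end{equation}
Since $y_{k+1}-\tx_{k+1}=\lambda(x_{k+1}-x_k)$ and $L\lambda^2=\theta\alpha$, smoothness gives $G_{k+1}\le\theta G_k$. Finally, $G_0=\Delta$, and Jensen's inequality for $\gamma(\cdot,y_k)$ gives $\phi^\alpha(y_k)=\gamma(y_k,y_k)\le\Phi_k(y_k)$. Hence $\phi^\alpha(y_k)-\min\Gamma_k\le G_k\le\theta^k\Delta$, and~\eqref{eq:count} gives the iteration count.\QEDA

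\subsection{Analysis of GEM}
Put $d_k=\lambda(v_k-v_{k-1})$, so that $d_0=0$ and $\lambda\hat v_k=\theta d_k+\lambda v_k$. Adding $d_{k+1}$ to both sides of~\eqref{eq:opt} turns it into an averaging step:
\begin{equation}\label{eq:slope}
p_{k+1}+d_{k+1}=\theta(p_k+d_k)+\lambda(v_{k+1}-q_{k+1}).
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:gem}}: Form $\D_r(\cdot\|g_{k+1})$ with $q_{k+1}$, and define $\Gamma_k$ on $X$ and $\Phi_k$ on $Z$ by
\begin{align*}
\Gamma_0&=\cL(\cdot,g_0),&\Gamma_{k+1}&=\theta\Gamma_k+\lambda\cL(\cdot,g_{k+1}),\\
\Phi_0&=\cL(v_0,g_0)-\D_\omega(\cdot\|g_0),&\Phi_{k+1}&=\theta\Phi_k+\lambda[\cL(v_{k+1},\cdot)+\D_r(\cdot\|g_{k+1})].
\end{align*}
Up to additive constants, $\Gamma_k$ is $\inner{z_k}\cdot+h^\alpha$ and the bracket is $\inner{v_{k+1}-q_{k+1}}\cdot-\omega$, so $\Phi_k$ is $\inner{p_k+d_k}\cdot-\omega$ by~\eqref{eq:slope}. Thus $v_k$ minimizes $\Gamma_k$. Since $\D_\omega(g\|g_k)\ge\frac1{2L}\|g-g_k\|_*^2$, we also have
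\[
\Phi_k(g)-\Phi_k(g_k)=\inner{d_k}{g-g_k}-\D_\omega(g\|g_k)\le\frac L2\|d_k\|^2\qquad\text{for all }g\in Z.
\]
Let $G_k=\sup\Phi_k-\min\Gamma_k$. Cancelling $\lambda\cL(v_{k+1},g_{k+1})$ as in~\eqref{eq:taa_cancel}, we get
\begin{equation}\label{eq:gem_cancel}
\begin{aligned}
G_{k+1}-\frac L2\|d_{k+1}\|^2&\le\Phi_{k+1}(g_{k+1})-\Gamma_{k+1}(v_{k+1})\\
&=\theta\,[\Phi_k(g_{k+1})-\Gamma_k(v_{k+1})]\le\theta G_k-\frac{\theta\alpha}2\|v_{k+1}-v_k\|^2 .
\end{aligned}
\end{equation}
The two quadratic terms are equal and $G_0=0$, so $G_k\le0$ for all $k$. By the concavity of $\cL(v_k,\cdot)$ and~\eqref{eq:dualcut}, it follows that $\Phi_k\le\Gamma_k(v_k)\le\cL(v_k,z_k)=-\psi^\alpha(z_k)$ on $Z$.

It remains to compare $\Phi_k$ with the certificate model. By~\eqref{eq:dualcut}, $\Gamma_k^*$ averages the functions $-\cL(v_i,\cdot)$, so $\D_r\ge0$ gives $\Phi_{k+1}+\Gamma^*_{k+1}\ge\theta(\Phi_k+\Gamma_k^*)$. Therefore, for every $g\in Z$,
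\[
\psi^\alpha(z_k)-\Gamma_k^*(g)\le-\theta^k(\Phi_0+\Gamma_0^*)(g)=\theta^k\bigl[\cL(v_0,g)+\psi^\alpha(z_0)+\D_\omega(g\|g_0)\bigr].
\]
Up to a constant, $\Gamma_k^*$ is $f^*-\inner{\bar v_k}\cdot$ for a convex combination $\bar v_k\in X$ of $v_0,\dots,v_k$. It is thus minimized at $g=\nabla f(\bar v_k)$. At this point the bracket is at most $\Delta^*$, since $\cL(v_0,g)\le\phi^\alpha(v_0)$. Appendix~\ref{app:tech} shows that $\Delta^*$ is finite, and~\eqref{eq:count} gives the iteration count.\QEDA

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:equiv}}: Here $\omega+\lambda r=\omega=f^*$, so $q_{k+1}=0$ is a valid choice in~\eqref{eq:opt}, and $p_k\in\partial f^*(g_k)$ means $g_k=\nabla f(p_k)$. Put $y_k'=p_k+d_k$. Then~\eqref{eq:opt} and~\eqref{eq:slope} read
\[
p_{k+1}=\theta y_k'+\lambda v_k,\qquad y'_{k+1}=\theta y_k'+\lambda v_{k+1}.
\]
Together with Step~\textbf{2} of Algorithm~\ref{alg:gem}, this shows that $(p_k,z_k,v_k,y_k')$ obeys the recursion that Algorithm~\ref{alg:taa} prescribes for $(\tx_k,s_k,x_k,y_k)$. The initial values agree, so the sequences coincide.\QEDA

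\begin{thebibliography}{WAL24}
\bibitem[ALW21]{ALW21} J.~Abernethy, K.~A. Lai, and A.~Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. In \textit{SODA}, 2021. arXiv:1911.08418.

\bibitem[Bec17]{Bec17} A.~Beck. \textit{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[BL26]{BL26} M.~X. Burns and J.~Liang. Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321, 2026.

\bibitem[DO19]{DO19} J.~Diakonikolas and L.~Orecchia. The approximate duality gap technique: A unified theory of first-order methods. \textit{SIAM J. Optim.}, 29(1), 2019.

\bibitem[GP23]{GP23} D.~H. Gutman and J.~F. Pe\~na. Perturbed Fenchel duality and first-order methods. \textit{Math. Program.}, 198, 2023.

\bibitem[GW26]{GW26} B.~Grimmer and A.~L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.

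\bibitem[LZ18]{LZ18} G.~Lan and Y.~Zhou. Random gradient extrapolation for distributed and stochastic optimization. \textit{SIAM J. Optim.}, 28(4), 2018.

\bibitem[McM11]{McM11} H.~B. McMahan. Follow-the-regularized-leader and mirror descent: Equivalence theorems and $L_1$ regularization. In \textit{AISTATS}, 2011.

\bibitem[Nes04]{Nes04} Yu.~Nesterov. \textit{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[NOR10]{NOR10} A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \textit{Math. Oper. Res.}, 35(1), 2010.

\bibitem[Rob51]{Rob51} J.~Robinson. An iterative method of solving a game. \textit{Ann. of Math.}, 54(2), 1951.

\bibitem[Roc70]{Roc70} R.~T. Rockafellar. \textit{Convex Analysis}. Princeton University Press, 1970.

\bibitem[SCR26]{SCR26} A.~Sadiev, L.~Condat, and P.~Richt\'arik. A unified primal-dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985, 2026.

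\bibitem[SWD21]{SWD21} C.~Song, S.~J. Wright, and J.~Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. In \textit{ICML}, 2021. arXiv:2102.13643.

\bibitem[WA18]{WA18} J.-K. Wang and J.~Abernethy. Acceleration through optimistic no-regret dynamics. In \textit{NeurIPS}, 2018. arXiv:1807.10455.

\bibitem[WAL24]{WAL24} J.-K. Wang, J.~Abernethy, and K.~Y. Levy. No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization. \textit{Math. Program.}, 205, 2024. arXiv:2111.11309.
\end{thebibliography}
\end{document}
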